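# On Leftmost Augmenting Paths and the Genus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cyclic orders of the edges around the vertices of a network rank its $(s,t)$-paths from left to right. We study the greedy algorithm that always saturates the leftmost residual path. If there are $m$ edges and the cyclic orders describe an embedding of orientable genus at most $g$, where $1\le g\le m/16$, the worst-case number of augmentations is $(m/g)^{\Theta(g)}$. So the algorithm is strongly polynomial on each fixed orientable surface, and the degree of the polynomial grows linearly with the genus. We also construct networks that need $2^{\Omega(m)}$ augmentations for *every* choice of the cyclic orders. On these networks, Ford–Fulkerson with depth-first search is exponential for every fixed ordering of the adjacency lists. This answers two questions of Faigle, Kern and Peis.

**Keywords:** Greedy algorithm, max flow, graphs on surfaces, depth-first search

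## 1 Introduction

Let $G=(V,E)$ be a connected loopless digraph with $m$ edges, a source $s$ and a sink $t$. Parallel edges are allowed. Paths are simple and may traverse edges in either direction. If $A$ is the signed incidence matrix of edges and $(s,t)$-paths, the max flow problem is the linear program

$$\max\{1^Tx \mid l\le Ax\le u,\ x\ge 0\}\tag{1}$$

with real bounds $l\le 0\le u$. A path is *residual* for the flow $f=Ax$ if a positive amount can still be sent along it. Given a linear order of the $(s,t)$-paths, the *greedy algorithm* starts from $f=0$ and repeatedly sends as much as possible along the first residual $(s,t)$-path. Each such step is an *augmentation*.

Faigle, Kern and Peis [8] considered the following order. As in their paper, $s$ and $t$ are assumed to have degree one. Choose a *rotation system* $\pi$, *i.e.*, a cyclic order $\pi_v$ of the edges at each vertex $v$. A path entering $v$ through $e$ ranks the other edges at $v$ in the order in which they follow $e$ in $\pi_v$. Two paths are compared at the vertex where they first part.

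The system $\pi$ determines an embedding of $G$ in a closed oriented surface, in which all faces are discs and each $\pi_v$ is the clockwise order. The genus of this surface is the *genus of $\pi$*. In this embedding, the greedy algorithm turns left whenever it can.

It is shown in [8] that, for any $\pi$, the greedy algorithm solves (1) without returning to an earlier variable. Two questions are left open there.

(Q1) How many augmentations are needed when the genus is bounded?

(Q2) Is the number polynomial in general graphs, at least if $\pi$ is chosen well?

### 1.1 Our contribution and related results

We answer both questions. Let $\alpha(m,g)$ be the largest number of augmentations over all networks with at most $m$ edges and all rotation systems of genus at most $g$. In Sections 2 and 3 we prove

$$\Big\lfloor \frac{m}{8g}\Big\rfloor^{\,g+1}\ \le\ \alpha(m,g)\ \le\ \Big(\frac mg\Big)^{24g+7}\qquad\text{for } 1\le g\le m/16. \tag{2}$$

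Thus the leftmost path rule, with no preprocessing and arbitrary real capacities, is polynomial on every fixed orientable surface. No bound of the form $F(g)\,m^{O(1)}$ holds, and the torus already requires $\Omega(m^2)$ augmentations. The upper bound rests on a monotonicity property: consecutive greedy paths may cross on the surface, but their lifts to the universal cover only move to the right.

In Section 4 we answer (Q2) negatively. We give acyclic networks of bounded degree and bounded pathwidth on which every rotation system needs $2^{\Omega(m)}$ augmentations, even one chosen with knowledge of the capacities. The proof covers every rule that gives up an initial segment of its path only when that segment has no residual completion.

The leftmost path rule goes back to Ford and Fulkerson [9], who treated $(s,t)$-planar graphs. For planar graphs, Borradaile and Klein [1], following Weihe [12], obtained $O(m)$ augmentations after a preprocessing step. Matuschke and Peis [10] studied the underlying lattice of paths. Erickson [6] recast the planar algorithm as a parametric shortest path computation and analyzed it in a universal cover, a device that we borrow. He also showed that a related parametric problem on the torus can have $\Omega(m^2)$ pivots. Leftmost tie-breaking among minimum cost paths was extended to surfaces in [7]. We know of no earlier polynomial bound for the greedy algorithm on any surface of positive genus. Our results concern this particular rule, and much faster max flow algorithms exist, both on surfaces [3] and in general [4].

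The closest result to Section 4 is due to Dean, Goemans and Immorlica [5]. They proved that depth-first augmentation terminates for real capacities, though not necessarily in polynomial time. The new feature here is that a single network defeats all search orders. Both of our lower bounds use Zadeh's idea [13] of driving flow back and forth through a nested subnetwork. Our count of homotopy classes uses the known encoding of simple curves by weighted triangulations (see [2], and [11] for a related enumeration).

### 1.2 Lexicographic path orders

We begin with an exchange argument that needs no topology. Suppose that each path $S$ starting at $s$ has its own ranking of the edges at its end vertex, other than the last edge of $S$. Comparing $(s,t)$-paths where they first part gives a linear order, which we call *lexicographic*. Rotation systems and ordered adjacency lists are special cases. The first residual path in such an order is found by one depth-first search.

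Let $P=(v_0,\dots,v_n)$ be an $(s,t)$-path and $0<i<n$. An edge at $v_i$ *precedes* $P$ if the initial segment $P[s,v_i]$ ranks it before the next edge of $P$.

**Proposition 1.** *Let $P=(v_0,\dots,v_n)$ be the first residual path in a lexicographic order, and let $Q$ be an $(s,t)$-path that is residual after an augmentation along $P$. If $Q$ leaves $v_i$ through an edge that precedes $P$, then the next vertex of $Q$ on $P$ is some $v_j$ with $j<i$. In particular, $Q$ does not come before $P$.*

*Proof.* The subpath $B=Q[v_i,v_j]$ contains no edge of $P$, so it was residual before the augmentation. If $j>i$, then $P[s,v_i]\,B\,P[v_j,t]$ was a residual path earlier than $P$, which is impossible.

If $Q$ came before $P$, it would follow $P$ up to some $v_i$ and leave through a preceding edge. But then $Q$ has already visited all $v_j$ with $j<i$. ∎

So the greedy paths increase strictly, as observed in [8] for rotation systems. In particular, there are at most $2^m$ of them.

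## 2 Greedy flows on surfaces

Let $\pi$ have genus $g$, and let $\Sigma$ be its surface. We may assume $m\ge2$. Denote the edges at $s$ and $t$ by $e_s$ and $e_t$.

The universal cover of $\Sigma\setminus\{s,t\}$ is a plane. We lift the vertices other than $s,t$, the edges and the open faces to this plane. Since $s$ and $t$ have been removed, every lift of $e_s$ or $e_t$ is a ray going to infinity. A bounded set meets only finitely many lifted faces.

Fix a lift $\rho$ of $e_s$. For an $(s,t)$-path $P$, let $\tilde P$ be the lift that begins with $\rho$. It consists of $\rho$, a finite path and a final ray. By the Jordan curve theorem, its complement consists of two connected unbounded open sets, $\operatorname{left}(P)$ and $\operatorname{right}(P)$. An edge leaving a vertex of $\tilde P$ enters $\operatorname{left}(P)$ exactly if its image precedes $P$ at that vertex.

### 2.1 Sweeping the universal cover

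**Proposition 2.** *If $P$ and $Q$ are consecutive greedy paths, then $\operatorname{left}(P)\subseteq\operatorname{left}(Q)$, and the difference contains a lifted face.*

*Proof.* Write $P=(v_0,\dots,v_n)$, and let $\tilde v_1,\dots,\tilde v_{n-1}$ be the vertices of $\tilde P$. We claim that $\tilde Q$ avoids $\operatorname{left}(P)$.

Suppose that $\tilde Q$ enters $\operatorname{left}(P)$, for the first time at $\tilde v_j$. Put $S=Q[s,v_j]$ and let $\tilde S\subseteq\tilde Q$ be its lift. Let $h\ge j$ be the largest index with $\tilde v_h\in\tilde S$, and let $v_c$ be the last vertex of $Q$ that belongs to $\{v_0,\dots,v_h\}$.

By Proposition 1, $Q$ visits a vertex of $P$ of index less than $j$ after $v_j$. So $v_c$ comes after $v_j$ on $Q$, and $T=Q[v_c,t]$ is disjoint from $S$. As $v_0,v_1,v_h\in S$, we have $1<c<h$.

The first edge of $T$ is not an edge of $P$, since it would lead to $v_{c-1}$ or $v_{c+1}$, against the choice of $v_c$. For the same reason, by Proposition 1, it does not precede $P$. Now lift $T$ to a curve $\tilde T$ *starting at $\tilde v_c$*. (This curve need not be part of $\tilde Q$.) Then $\tilde T$ leaves $\tilde P$ to the right.

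The path $\tilde S$ leads from $\tilde v_1$ to $\tilde v_h$ and avoids $\tilde v_c$. Hence it has a subpath $B$ from $\tilde v_p$ to $\tilde v_q$, with $p<c<q\le h$, that meets $\tilde P$ only in its ends. Consider the Jordan curve

$$J=B\cup\tilde P[\tilde v_p,\tilde v_q].$$

It misses the connected unbounded set $\operatorname{left}(P)$, which therefore lies outside $J$. Near $\tilde v_c$ the curve $J$ coincides with $\tilde P$, so the right side of $\tilde P$ at $\tilde v_c$ lies inside $J$. Thus $\tilde T$ enters the inside of $J$.

It cannot meet $B$, because $T$ and $S$ are disjoint. It cannot return to $\tilde P[\tilde v_p,\tilde v_q]$, by the choice of $v_c$. So $\tilde T$ is bounded, although it ends with a lift of $e_t$. This contradiction proves the claim.

The connected set $\operatorname{left}(P)$ thus lies on one side of $\tilde Q$. It is the left side, since both lifts begin with $\rho$. Finally, a lifted edge belongs to $\tilde P$ if and only if exactly one of the faces on its two sides lies in $\operatorname{left}(P)$. So the faces in $\operatorname{left}(P)$ determine $P$, and $P\ne Q$ gives the last assertion. ∎

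There are infinitely many lifted faces, so this does not yet bound the number of augmentations. It does so within each homotopy class.

**Definition 1 (Equivalent paths).** *Two $(s,t)$-paths $P$ and $Q$ are* equivalent *if $\tilde P$ and $\tilde Q$ end with the same lift of $e_t$.*

**Proposition 3.** *Each equivalence class contains at most $m^2$ of the greedy paths.*

*Proof.* Let $P_1,P_2,\dots$ be the greedy paths, and let $P_i$ and $P_k$ be equivalent, with $i<k$. Let $Z$ be the set of lifted faces lying in exactly one of $\operatorname{left}(P_i)$ and $\operatorname{left}(P_k)$. Proposition 2 gives $|Z|\ge k-i$.

The lines $\tilde P_i$ and $\tilde P_k$ have the same initial and final rays. Let $X$ be the compact union of their finite parts. Membership in $Z$ changes only across an edge that belongs to exactly one of the two lines, and all such edges lie in $X$. The faces along $\rho$ are not in $Z$. Hence no face in the unbounded component of the complement of $X$ belongs to $Z$. It follows that $Z$ is finite. Moreover, $Z$ contains no lift of the face $F_t$ incident with $t$, because these lifts are unbounded.

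For a face $F$ of $G$, let $\mu(F)$ be the number of its lifts in $Z$. Let $F$ and $F'$ be the faces on the left and on the right of an edge $e$. The deck transformations act freely and transitively on the lifts of each of $e$, $F$ and $F'$. So each lift of $F$ is on the left of exactly one lift of $e$, and each lift of $F'$ is on the right of exactly one. At most two lifts of $e$ belong to $\tilde P_i\cup\tilde P_k$. At every other lift, both adjacent faces are in $Z$ or neither is. Therefore

$$|\mu(F)-\mu(F')|\le2 .$$

The dual graph is connected and has at most $m$ vertices, and $\mu(F_t)=0$. Listing the faces by their distance from $F_t$, we obtain

$$k-i\le|Z|\le 0+2+\dots+2(m-1)=m(m-1).$$

So the class contains at most $m(m-1)+1\le m^2$ greedy paths. ∎

### 2.2 Counting the classes

**Proposition 4.** *With $D=24g+5$, the $(s,t)$-paths fall into at most $2^D\binom{m+D}{D}$ equivalence classes.*

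*Proof.* We first cut $\Sigma$ into a polygon with few sides. Take a spanning tree of $G$. The dual vertices and the duals of the non-tree edges form a connected graph $K$ in $\Sigma$ whose complement is an open disc. By Euler's formula, $|V(K)|-|E(K)|=1-2g$.

Attach $s$ and $t$ to $K$ as leaves, by curves running inside their faces to the corresponding dual vertices. Then repeatedly delete all other leaves, and suppress the vertices of degree two. These operations preserve $|V(K)|-|E(K)|$, and the complement remains an open disc. Let $\beta$ be the resulting number of edges of $K$. All vertices except $s$ and $t$ now have degree at least three, so

$$2\beta\ge 2+3(\beta-1-2g),\qquad\textit{i.e.,}\qquad \beta\le 6g+1 .$$

Cutting along $K$ gives a polygon with $2\beta$ sides, glued in pairs, in which $s$ and $t$ each appear as one corner. Every edge of $G$ crosses $K$ at most once, and $e_s,e_t$ do not cross it. An $(s,t)$-path is therefore cut into at most $m$ disjoint chords of the polygon.

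The universal cover is tiled by copies of the polygon (without the corners $s,t$), and each tile contains exactly one lift of $e_t$. Consider any simple curve from $s$ to $t$ that crosses $K$ transversally, finitely often and away from its vertices. Starting in the tile of $\rho$, the sequence of sides crossed by the curve determines a *final tile*. Two paths are equivalent exactly if their final tiles agree.

If some chord has both ends on the same side, choose an innermost such chord and pull it across that side. The curve stays simple, loses two crossings and keeps its final tile. Now regard the $2\beta$ sides and the corners $s,t$ as $N=2\beta+2$ cyclically ordered objects. By repeating this reduction, we represent each class by a simple curve with at most $m$ chords, each joining two different objects.

For each pair of objects, record the number of chords joining them. These numbers determine the final tile. Indeed, disjointness forces the order of the chord ends along each side, and the gluing then determines how the chords follow each other.

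The pairs with a positive number do not interleave. So they are among the $2N-3$ sides and diagonals of some triangulation of an $N$-gon. There are at most $4^{N-2}$ triangulations. For each of them there are $\binom{m+2N-3}{2N-3}$ assignments of non-negative integers with sum at most $m$. Since $2N-3=4\beta+1\le D$, the claim follows. ∎

**Theorem 1.** *For a rotation system of genus at most $g$, at most $m$ edges and arbitrary real bounds $l\le0\le u$, the greedy algorithm makes at most*

$$m^2\,2^{24g+5}\binom{m+24g+5}{24g+5}$$

*augmentations. If $1\le g\le m/16$, this is at most $(m/g)^{24g+7}$.*

*Proof.* The first bound is monotone in $m$ and $g$, and follows from Propositions 3 and 4. For $1\le g\le m/16$ we have

$$2^D\binom{m+D}{D}\le\Big(6+\frac{6m}{D}\Big)^D\le\Big(\frac{3m}{8g}+\frac{m}{4g}\Big)^D=\Big(\frac58\Big)^D\Big(\frac mg\Big)^D .$$

It remains to use $m^2=g^2(m/g)^2$ and $g^2(5/8)^D\le1$. ∎

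Each augmentation takes $O(m)$ additions, subtractions and comparisons. So the algorithm is strongly polynomial for fixed $g$.

## 3 The cost of a handle

We now show that the exponent must grow linearly with $g$.

All networks in this section and the next are acyclic and have $l=0$. In such a network, no edge carries more than the value of the flow. In particular, the only flow of value zero is $f=0$. A flow of positive value admits a residual path from $t$ to $s$. An edge is called *large* if its capacity is an integer exceeding the max flow value, so that it is never saturated.

### 3.1 Example: nested spirals

Fix $k\ge2$. The network $H_0$ is the series composition of a large edge, $k$ parallel edges of capacity $1$, and another large edge. We give it a planar rotation system. The greedy algorithm makes $k$ augmentations on it.

Suppose that $H_j$ has been constructed and has max flow value $C$. To obtain $H_{j+1}$, we first build a frame with vertices $s,v_1,\dots,v_{2k+2},z,t$. Write $a=v_{2k+1}$ and $b=v_{2k+2}$. The frame has

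- large *spiral edges* $s\to v_1$ and $v_i\to v_{i+1}$ for $1\le i<2k$;
- *radial edges* $v_i\to v_{i+2}$ of capacity $\lceil i/2\rceil C$ for $1\le i\le 2k$;
- large edges $a\to z$, $b\to z$ and $z\to t$.

To draw the frame in the plane, put $v_i$ at $((-1)^i/i,\,0)$ and $z$ at the origin. Draw the radial edges, $a\to z$ and $b\to z$ along the horizontal axis. Draw $v_i\to v_{i+1}$ as a semicircle, below the axis for odd $i$ and above it for even $i$. Put $s$ just above $v_1$ and $t$ just above $z$. No edges cross. For $i\le 2k$, the clockwise order at $v_i$ is

$$(\text{spiral in},\ \text{radial out},\ \text{spiral out},\ \text{radial in}),\tag{3}$$

with absent edges omitted.

Now identify the source of $H_j$ with $a$ and its sink with $b$. At both $a$ and $b$ use the cyclic order

$$(\text{radial in},\ \text{edge of }H_j,\ \text{edge to }z),\tag{4}$$

and keep all other cyclic orders. The result is the acyclic network $H_{j+1}$. It has $4k+3$ more edges than $H_j$.

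The first identification joins $H_j$ to a plane graph in a single corner and leaves the genus unchanged. The second reduces the number of vertices by one and changes the number of faces by one. By Euler's formula, it raises the genus by at most one. So the rotation system of $H_j$ has genus at most $j$.

### 3.2 The greedy run on nested spirals

**Theorem 2.** *For all $g\ge0$ and $k\ge2$, the network $H_g$ has $(4k+3)g+k+2$ edges, integer capacities and a rotation system of genus at most $g$ for which the greedy algorithm makes at least $k^{g+1}$ augmentations.*

*Proof.* It suffices to show that the run on $H_{j+1}$ contains $k$ copies of the run on $H_j$. Let $\varphi\in[0,C]$ be the current value of the flow in $H_j$. For $1\le r\le 2k$, let $S_r$ follow the spiral edges from $s$ to $v_r$ and then the radial edges to $a$ (for odd $r$) or $b$ (for even $r$).

We claim that the run consists of rounds $r=1,\dots,2k$. Round $r$ sends exactly $C$ units along paths that follow $S_r$, traverse $H_j$ to its other terminal, and end with $z,t$.

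Assume this for all rounds before $r$. At the start of round $r$ we then have the following situation.

- The radial edges out of $v_1,\dots,v_{r-1}$ are saturated.
- Each radial edge of $S_r$ carries $(\lceil r/2\rceil-1)C$, so $S_r$ has residual capacity exactly $C$.
- The spiral edges beyond $v_r$ carry no flow.
- We have $\varphi=0$ if $r$ is odd, and $\varphi=C$ if $r$ is even.

As long as less than $C$ has been sent in the round, a residual path of the claimed form exists. We check with (3) that no residual path leaves $S_r$ through an edge of earlier rank. At $v_i$ with $i<r$, the only earlier edge is the saturated outgoing radial edge. At $v_r$, the outgoing radial edge is ranked first. A later vertex $v_i$ of $S_r$ with $i\le2k$ is entered radially. There the only earlier edge is the incoming spiral edge, which is empty and cannot be traversed backward.

By (4), the edge of $H_j$ is ranked first at the end of $S_r$, and the edge to $z$ is ranked first at the other terminal. So the greedy path has the claimed form, and inside $H_j$ it takes the first residual path between the terminals. This continues until $C$ units have been sent. After round $2k$ the radial edges into $a$ and $b$ are saturated and the flow is maximum. The claim follows.

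An odd round starts with $\varphi=0$, hence with the zero flow on $H_j$. During the round, $S_r$ has residual capacity $C-\varphi$, which is at least that of any $(a,b)$-path in $H_j$. So each of the $k$ odd rounds reproduces the greedy run on $H_j$. ∎

**Corollary 1.** *For $1\le g\le m/16$ the bounds (2) hold, and $\alpha(m,g)=(m/g)^{\Theta(g)}$ with absolute constants in the exponent.*

*Proof.* Take $k=\lfloor m/(8g)\rfloor\ge2$. Then $H_g$ has at most $8kg\le m$ edges, so Theorems 1 and 2 give (2). Moreover, $k\ge\max\{2,\,m/(16g)\}\ge(m/g)^{1/5}$. ∎

## 4 Greedy flows in general graphs

Section 3 depends on a particular rotation system, whereas (Q2) asks about the best one. We therefore isolate a property shared by all of them. Call a path starting at $s$ *open* if it is an initial segment of a residual $(s,t)$-path.

**Definition 2 (Depth-first run).** *A* run *is a finite sequence of augmentations from the zero flow to a maximum flow, each sending a positive, not necessarily maximal, feasible amount along a residual $(s,t)$-path. It is* depth-first *if the following holds.*

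(DF) *Every initial segment of the path just used that is still open is also an initial segment of the next path.*

**Proposition 5.** *For every lexicographic order, the greedy algorithm performs a depth-first run.*

*Proof.* Let $P$ be the path just used and $P'$ the next one. Suppose that an initial segment $S$ of $P$ extends to a residual $(s,t)$-path $Q$. Proposition 1 and the greedy choice give $P\le P'\le Q$. The paths beginning with $S$ form an interval of the order, so $P'$ begins with $S$. ∎

### 4.1 Example: a network without a good order

Let $N_0$ be a single edge of capacity $1$. Suppose that $N_j$ has max flow value $C$, and rename its source and sink $a$ and $b$. To obtain $N_{j+1}$, add vertices $s,q,q_1,q_2,q_3,z,t$, large edges $s\to q$, $q\to q_i$ $(i=1,2,3)$ and $z\to t$, and an edge $b\to z$ of capacity $C$.

For each $i\in\{1,2,3\}$ and each $h\in\{a,b\}$, add an *$h$-pump* in *group* $i$. It consists of three new vertices $y,w,w'$ together with

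- a *feed edge* $q_i\to y$ of capacity $5C$;
- large edges $y\to w$ and $y\to w'$;
- *outlets* $w\to z$ and $w'\to z$, each of capacity $3C$;
- large *links* $w\to h$ and $w'\to h$.

The network is acyclic and has $48$ more edges than $N_j$. The idea is that a pump cannot be filled through only one of $w,w'$. Whichever is tried first must be exhausted, and this forces flow through $N_j$.

Let $\varphi\in[0,C]$ be the value of the flow in $N_j$. Every feasible flow in $N_{j+1}$ has the following properties.

(F1) Each edge $y\to w$ or $y\to w'$ carries at most $4C$.

(F2) In each pump, one of the paths $(y,w,z)$ and $(y,w',z)$ is residual.

(F3) If $\varphi<C$, there is a residual $(b,z)$-path with all inner vertices in one $b$-pump. If $\varphi>0$, there is a residual $(a,z)$-path with all inner vertices in one $a$-pump.

Indeed, the links into $a$ carry $\varphi$ in total, and those into $b$ carry $f(b\to z)-\varphi$. So no link carries more than $C$, which gives (F1). The two outlets of a pump carry at most $5C<6C$ together, which gives (F2).

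For (F3), suppose that a link $w\to h$ carries flow. Then so does $y\to w$, and by (F2) one of $(h,w,z)$ and $(h,w,y,w',z)$ is residual. If $\varphi>0$, some link into $a$ carries flow. If $\varphi<C$, then either some link into $b$ carries flow or $b\to z$ is unsaturated.

The feed edges form a cut, and by (F2) a maximum flow saturates all of them. So the max flow value is $30C$, and we may give the new large edges capacity $31C$.

### 4.2 Depth-first runs are long

**Proposition 6.** *Every depth-first run on $N_{j+1}$ splits into six phases, one for each pump, and the two phases of a group are consecutive. In the phase of a pump, the flow on its feed edge rises from $0$ to $5C$, and no other feed edge is used.*

*Proof.* We use induction over the augmentations. Each path begins with $s,q,q_i$ for some $i$, followed by a feed edge. By (F2) and (DF), the run keeps this feed edge until it is saturated, and keeps the group until both of its feed edges are saturated. It must then turn to a group whose feed edges are both empty.

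It remains to exclude a second feed edge on a path. This edge would be traversed backward, toward some $q_{i'}$ with $i'\neq i$, so it would carry flow. By induction, both feed edges of group $i'$ are then saturated. As $q$ has already been visited, the path cannot leave $q_{i'}$. ∎

We call the phase of an $h$-pump an *$h$-phase*. Between its feed edge and $z$, a path stays within the pumps and $N_j$. In this subgraph the $a$-pumps are attached only at $a$, and the $b$-pumps only at $b$. Hence $\varphi$ never decreases in an $a$-phase and never increases in a $b$-phase.

**Proposition 7.** *In a depth-first run on $N_{j+1}$, every $a$-phase ends with $\varphi=C$ and every $b$-phase ends with $\varphi=0$. An $a$-phase that starts with $\varphi=0$ contains augmentations whose restrictions to $N_j$ form a depth-first run on $N_j$.*

*Proof.* Consider an $h$-phase. By symmetry, assume that its first path begins with $S=(s,q,q_i,y,w)$. Let $I$ be the maximal initial part of the phase in which all paths begin with $S$.

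Throughout $I$ and at its end, the feed edge carries the same flow as $y\to w$, which is at most $4C$ by (F1). So $S$ stays residual and the phase continues after $I$. By (DF), $S$ is not open at the end of $I$.

If $h=a$ and $\varphi<C$, then $S$ can be extended by the link $w\to a$, any residual $(a,b)$-path in $N_j$, the path from (F3), and $z\to t$. Hence $\varphi=C$ at the end of $I$. If $h=b$ and $\varphi>0$, then $S$ can be extended in the same way through a residual $(b,a)$-path in $N_j$. Hence $\varphi=0$ at the end of $I$. The monotonicity of $\varphi$ within a phase gives the first assertion.

Now let $h=a$, and let $\varphi=0$ initially, so that $N_j$ carries the zero flow. During $I$, the value $\varphi$ rises to $C$. Every path of $I$ that uses an edge of $N_j$ begins with the same segment $S'$, consisting of $S$, the link $w\to a$, and the unique edge of $N_j$ at $a$. The extension above shows that $S'$ is open as long as $\varphi<C$. By (DF), the augmentations of $I$ that use $N_j$ are therefore consecutive.

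Their restrictions form a run on $N_j$. Suppose that after one of them, an initial segment $U$ of the restricted path is still open in $N_j$. Then $\varphi<C$, and by (F3) the segment consisting of $S$, $w\to a$ and $U$ is open in $N_{j+1}$. The next path keeps this segment. So the restricted run satisfies (DF). ∎

**Theorem 3.** *For every $j\ge0$, the acyclic network $N_j$ has $48j+1$ edges and integer capacities at most $31^j$, and every depth-first run on it has at least $2^j$ augmentations.*

*Proof.* The size bounds follow from the construction. We prove the last assertion by induction, the case $j=0$ being clear.

Take a depth-first run on $N_{j+1}$, and number the groups in the order in which they are processed. The $a$-phase of the first group starts with $\varphi=0$, since at most a $b$-phase comes before it. The first $a$-phase after the $b$-phase of the second group also starts with $\varphi=0$. Such a phase exists, because the third group contains an $a$-pump. By Proposition 7, each of these two phases has at least $2^j$ augmentations. ∎

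Together with Proposition 5, this answers (Q2).

**Corollary 2.** *On $N_j$, with $m=48j+1$ edges, the greedy algorithm makes at least $2^{(m-1)/48}$ augmentations for every rotation system. The same holds for the Ford–Fulkerson algorithm with depth-first search, for every fixed ordering of the adjacency lists.*

**Remarks.** (1) The networks $N_j$ have maximum degree at most $14$. Each level has constant size and shares only two vertices with the next, so the pathwidth is bounded as well. These parameters therefore cannot replace the genus in Theorem 1.

(2) By Euler's formula, $N_j$ has genus at most $24j$. So on graphs of genus at most $g$, even the best rotation system may need $2^{\lfloor g/24\rfloor}$ augmentations.

Two problems remain open. The first is the exact degree of $\alpha(m,g)$ for fixed $g\ge1$, which we have placed between $g+1$ and $24g+7$. The second arises because Theorem 2 prescribes the rotation system. Does every network of genus $g$ have *some* rotation system, possibly of larger genus, with only $2^{O(g)}m^{O(1)}$ augmentations?
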